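\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\rd}{{\rm d}}
\newcommand{\cl}{\underline{c}}
\allowdisplaybreaks

\begin{document}

\title{Fee Revenue in a Priority Queue with Bulk Service\\ When Miners Can Pause}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much congestion fees can raise on a proof-of-work blockchain when block times are an equilibrium outcome. Users bid for priority in blocks of size $K$ without observing the queue, and their delay costs lie between two positive bounds. Price-taking miners observe the queue and pause when mining does not pay. The difficulty holds the mean block time at its target, and the load is fixed below one. For every supply curve of hash power and every stationary equilibrium, we bound the fee revenue per block, up to a constant, by one user's delay cost plus the miners' operating surplus times a logarithm. For identical rigs and large $K$, we prove that equilibria exist and find the exact exponential rate at which revenue falls with idle capacity. If the installed fleet is large enough, removing the block subsidy takes fee revenue from order $K$ to order one. With free entry, we consider the limit in which the ratio $\gamma$ of capital cost to operating cost vanishes and $K$ grows sufficiently fast. Without a subsidy, revenue per slot is then exponentially small in $\gamma^{-1/2}$. With a subsidy of order $K$, fee revenue is asymptotically proportional to the subsidy.

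\vspace{3mm}
\noindent{\sc Keywords:} Queueing; Blockchain; Transaction fees; Mining gap; Bulk service; Stationary equilibrium
\end{abstract}

\section{Introduction}\label{sec:intro}

Bitcoin pays its miners with a block subsidy and with transaction fees. The subsidy is scheduled to vanish, after which fees must pay for the security of the network. The standard explanation of why they can do so is congestion \citep{huberman2021}. Blocks arrive at random, so some are full even though capacity exceeds demand on average, and users pay to avoid being left behind. At a fixed load, the resulting revenue per block is of the order of the block size $K$. It depends neither on the subsidy nor on the costs of miners.

This explanation needs block times to be random, and their randomness depends on what miners do. When the subsidy is small, miners switch off after a block and wait for fees to accumulate \citep{carlsten2016}. \citet{seo2026} compute equilibrium bids for a given block time distribution and observe numerically that such a mining gap depresses bids sharply. They remark that lower fees may in turn aggravate the gap. They also note that the real system is governed jointly by bidding, mining and difficulty adjustment, but they hold the last two fixed.

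We study the joint equilibrium. As in their model, users know the steady state but do not see the queue. Miners are small, see the queue, and run a rig whenever doing so pays. The difficulty keeps the mean block time at $\mu$. Let $\rho<1$ be the load, which is fixed throughout, and put
\[
a=\frac{1-\rho}{\rho}.
\]
Delay costs lie between two positive bounds. We measure money in units of the cost that the most impatient user bears by waiting for a time $\mu$. Let $R$ be the mean fee revenue per block, and let $\Pi$ be the miners' mean revenue per block net of operating costs. Our bounds hold in every stationary equilibrium.

First, for any supply curve of hash power and any subsidy,
\[
R\le C\big(1+\Pi\log(e+K/\Pi)\big),
\]
where $C$ depends only on $\rho$ (Theorem~\ref{thm:general}). Fees can therefore greatly exceed the delay cost of a single user only if miners keep a surplus that is, up to a logarithm, as large as the fees.

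Second, suppose that rigs are identical and $K$ exceeds a constant. Let $\nu$ be the ratio of installed hash power to average active hash power. For every $\delta\in(0,1)$, the revenue lies between constant multiples of $1+Ke^{-(1+\delta)a\nu}$ and $1+Ke^{-(1-\delta)a\nu}$ (Theorem~\ref{thm:identical}). As a result, a sufficiently large fixed fleet collects fees of order $K$ while the subsidy covers its operating cost, and fees of order one when the subsidy is gone (Corollary~\ref{cor:fleet}). The users and the load are the same in the two cases.

Third, let identical rigs enter freely, let $\gamma$ be the ratio of their capital cost to their operating cost, and let $s$ be the subsidy. As $\gamma\to0$ with $K\ge e^{C/\gamma}$ and $s/K$ bounded, the share of fees in mining revenue obeys
\[
\frac{R}{R+s}\sim\frac{\gamma}{a^2}\log^2\frac KR
\]
(Theorem~\ref{thm:entry}). Without a subsidy this gives $R=K\exp\{-(a+o(1))/\sqrt\gamma\}$. With a subsidy of order $K$ it gives $R\sim s\gamma a^{-2}\log^2(1/\gamma)$, so that halving the subsidy also halves the fees. Equilibria exist both for a fixed fleet and under free entry (Theorem~\ref{thm:exist}).

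The intuition is as follows. Miners with thin margins act as if a block had a price, and they produce one soon after the pending fees reach it. The fees come from many users and accumulate at an almost constant speed, so blocks become almost periodic. The difficulty adjustment moves the price until the period is $\mu$, and then blocks are almost never full. The only remaining reason to pay is to bring the next block forward. This benefits all waiting users, and each of them prefers that the others pay. We now place these results in the literature.

\noindent
{\bf Queueing approach.} Queues with bulk service go back to \citet{bailey1954}, and \citet{neuts1967} lets the server wait for a minimum batch. \citet{kasahara2019} and \citet{seo2026} apply bulk service to Bitcoin, with independent block times. In our queue the service rate depends on the sum of the $K$ largest pending bids. Block times are then dependent, and each priority class is affected by the classes below it. We replace generating functions by monotonicity and subadditivity, in the spirit of \citet{baccelli1995}, and by Kac's moment formula \citep{fitzsimmons1999}.

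\noindent
{\bf Transaction fees.} Bidding for priority is surveyed by \citet{hassin2003}. \citet{easley2019} and \citet{huberman2021} derive Bitcoin fees from delay when blocks arrive at a constant rate. We take the model of users from the latter paper and from \citet{seo2026}. That voluntary contributions to a public good remain bounded in a large population is known in static models \citep{andreoni1988}. Proposition~\ref{prop:bids} is a counterpart for a queue.

\noindent
{\bf Game theoretic approach.} \citet{tsabary2018} and \citet{kim2026} study mining gaps as equilibria of games among miners. \citet{kilic2026} allow fees to carry over between blocks and analyze small miners, difficulty adjustment, and free entry with capital and operating costs. Our model of the mining industry is essentially theirs. Fees are exogenous in these three papers, and the last one leaves strategic bidding for future research. \citet{kamada2025} do combine strategic bids with miners who suspend operation. Their users are identical, infinitesimal and informed about the queue, and their difficulty is fixed. Suspension then reduces the supply of blocks and raises bids. In our model the difficulty restores the supply of blocks, and pausing lowers fees by making blocks regular. To our knowledge, no earlier work characterizes revenue when bids, mining and difficulty are all endogenous.

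Section~\ref{sec:model} defines the equilibrium. Section~\ref{sec:steady} gives steady state estimates for the queue, and Section~\ref{sec:bidding} uses them to bound bids. Section~\ref{sec:equilibrium} proves the main theorems, and Section~\ref{sec:conclusion} discusses their scope.

\section{The Model}\label{sec:model}

Transactions of equal size arrive according to a Poisson process with rate $\lambda$. The target block time is $\mu$, and the load is $\rho=\lambda\mu/K\in(0,1)$. Each user has a delay cost $c$ per unit time, drawn independently from a distribution $F$ on $[\cl,\bar c]$, where $\cl>0$. We choose the units of time and money so that
\[
\mu=1,\qquad \bar c=1,\qquad\text{and hence}\qquad\lambda=\rho K .
\]
Bids are nonnegative integer multiples of a smallest coin $h$, where $0<h\le1/K$. A user bids once, without observing the queue, and pays her bid upon confirmation. Bids are thus independent draws from a distribution $G$, which we take to have finite support. We write $B$ for a draw from $G$ that is independent of everything else.

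The mempool $M$ is the multiset of pending bids. Its size is $|M|$, and $M+b$ is the mempool with an additional bid $b$. A block confirms the $K$ highest bids, with ties broken by order of arrival. If $|M|<K$, the block confirms all pending bids and is called \emph{slack}. We write $V=V(M)$ for the total of the bids that a block would confirm.

Miners are individually negligible and can pause at no cost. A hash finds a block with probability $1/D$, where $D>0$ is the difficulty. With a subsidy $s\ge0$, a hash therefore earns $x=(s+V)/D$ in expectation. Let $H(x)<\infty$ be the hash power whose operating cost per hash is at most $x$. A rig runs if its cost is below $x$ and rests if its cost is above $x$. Blocks then arrive at rate $\varphi(V)$, and the industry earns an operating surplus at rate $\Psi(V)$, where
\begin{equation}\label{eq:supply}
\frac{H(x-)}{D}\le\varphi(v)\le\frac{H(x)}{D},\qquad \Psi(v)=\int_0^{x}H(y)\,\rd y,\qquad x=\frac{s+v}{D}.
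\end{equation}
The function $\varphi$ is nondecreasing, $\Psi$ is nonnegative, and
\begin{equation}\label{eq:convex}
\Psi(v+b)-\Psi(v)\ge b\,\varphi(v)\qquad\text{for } v,b\ge0 .
\end{equation}

We construct the mempool process $M_t$ from the arrivals and an independent Poisson process $\mathcal P$ of unit intensity on $(0,\infty)^2$. A point $(t,z)$ of $\mathcal P$ produces a block if its mark $z$ is at most $\varphi(V(M_{t-}))$. Let $N(t)$ be the number of arrivals up to time $t$, and let $S(t)$ be the sum of their bids. Let $T_k$ be the time of the $k$-th block, with $T_0=0$ and $T=T_1$. The symbols $\bbP$ and $\E$ refer to an initially empty mempool, and $\E_M$ refers to the initial state $M$.

The process regenerates at each slack block. Let $Z$ be the index of the first slack block, and let $L=T_Z$ be the length of the first cycle. The queue is \emph{stable} if $\E L<\infty$. It then has a steady state distribution $\pi$, and its long-run block rate is $\E Z/\E L$. Let $W(b)$ be the expected waiting time of a user who arrives in steady state and bids $b$. This includes the effect of her own bid on miners.

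A \emph{stationary equilibrium} is a triple $(G,D,\varphi)$ with the following properties.
\begin{enumerate}
\item Miners respond optimally, that is, $\varphi$ satisfies \eqref{eq:supply}.
\item The difficulty meets its target, that is, the queue is stable with block rate one.
\item Users respond optimally, that is, $G$ results from a possibly randomized bidding rule under which a user with cost $c$ minimizes $b+cW(b)$.
\end{enumerate}
When the block rate is one, the fraction of blocks found in a set $\mathcal A$ of states is $\E_\pi[\varphi(V);M\in\mathcal A]$. All bids that arrive in a cycle are paid in that cycle. The fee revenue and the operating surplus per block are therefore
\[
R=\E_\pi[\varphi(V)V]=\lambda\,\E B,\qquad \Pi=\E_\pi\Psi(V).
\]

The letter $C$ denotes a positive constant that may change from line to line. It depends only on $\rho$, on any parameter shown as a subscript, and on $\cl$. Dependence on $\cl$ occurs only in Proposition~\ref{prop:lower} and from Section~\ref{sec:rigs} on. In particular, no constant depends on $K$, $h$, $H$, $s$ or the equilibrium.

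\section{Steady State Analysis}\label{sec:steady}

In this section the bid distribution is arbitrary. We use the notation
\[
t_k=\E T_k,\qquad u(M)=\E_MT,\qquad p=\bbP(Z\ge2),\qquad q=1/\E Z .
\]
Thus $p$ is the probability that the first block of a cycle is full, and $q$ is the long-run fraction of slack blocks.

\subsection{Cycle Length}

Our aim is to bound the moments of $L$ knowing only the average block rate. We first show that a larger mempool makes every later block come sooner.

\begin{lem}\label{lem:mono}
If $M\supseteq M'$, then for every $k$ the time $T_k$ is stochastically smaller from $M$ than from $M'$. In particular, $\E_MT_k\le t_k$, $t_{nk}\le nt_k$ and $u(M+b)\le u(M)\le t_1$.
\end{lem}

\begin{proof}
Give the two systems the same arrivals. For each $k$, let both use the same independent copy of $\mathcal P$ to generate their $k$-th block. Let $Q^b(t)$ be the number of pending bids of at least $b$, and let $N^b$ count the arrivals of such bids. Between the $k$-th block and the next one, Lindley's recursion gives
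\[
Q^b(t)=\max\Big\{Q^b(0)+N^b(t)-kK,\ \max_{1\le i\le k}\big[N^b(t)-N^b(T_i)-(k-i)K\big]\Big\}.
\]
This is nondecreasing in $Q^b(0)$ and nonincreasing in each $T_i$. The same holds for $V=h\sum_{j\ge1}\min\{K,Q^{jh}\}$.

Suppose that each of the first $k$ blocks comes no later from $M$ than from $M'$. Whenever both systems have produced exactly $k$ blocks, $V$ is at least as large in the first. The point that produces block $k+1$ from $M'$ therefore also produces it from $M$, unless that block has already occurred. The claim follows by induction.
\end{proof}

\begin{lem}\label{lem:moments}
If $t_k<\infty$, then for all $M$ and $j\ge1$,
\begin{equation}\label{eq:kac}
\E_MT_k^j\le j!\,t_k^j,\qquad \E_M\binom{N(T_k)}{j}\le(\lambda t_k)^j .
\end{equation}
If moreover $\lambda t_k\le\rho_1kK$ for some $\rho_1<1$, then $\E Z^j\le C_{j,\rho_1}k^j$ and $\E L^j\le C_{j,\rho_1}t_k^j$.
\end{lem}

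\begin{proof}
The quantity $T_k^j/j!$ is the volume of the set of increasing $j$-tuples of times before $T_k$. The binomial coefficient counts the increasing $j$-tuples of arrivals before $T_k$. By Lemma~\ref{lem:mono}, at any moment before $T_k$ the expected remaining time is at most $t_k$, and the expected remaining number of arrivals is at most $\lambda t_k$. Integrating out the last member of the tuple repeatedly gives \eqref{eq:kac}.

It follows that $\E_M(1+z)^{N(T_k)}\le(1-\lambda t_kz)^{-1}$ for $0\le z<1/(\lambda t_k)$. Take $z=\zeta/(kK)$ with $\zeta=(1-\rho_1)/(2\rho_1)$, so that $(1+z)^{kK}\ge1+\zeta$. By the Markov property and Markov's inequality,
\[
\bbP(Z>nk)\le\bbP\big(N(T_{nk})\ge nkK\big)\le\big[(1+\zeta)(1-\rho_1\zeta)\big]^{-n}=\Big(\frac{4\rho_1}{(1+\rho_1)^2}\Big)^n .
\]
This bounds the moments of $Z$. Finally, $\E T_{nk}^{2j}\le(2j)!(nt_k)^{2j}$ by \eqref{eq:kac}, and
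\[
\E L^j\le\sum_{n\ge1}\big(\E T_{nk}^{2j}\big)^{1/2}\,\bbP\big(Z>(n-1)k\big)^{1/2}\le C_{j,\rho_1}t_k^j. \qedhere
\]
\end{proof}

The empty state is the slowest one, so the average block rate does not directly give the condition of Lemma~\ref{lem:moments}. We obtain it by passing to longer and longer groups of blocks.

\begin{prop}\label{prop:uniform}
Suppose that the queue is stable with block rate at least one. Then $t_1\le\E L\le\E Z\le1/(1-\rho)$. Moreover, there is an integer $k(\rho)$ such that $\lambda t_k\le\frac{1+\rho}{2}kK$ for some $k\le k(\rho)$. Consequently, $\E L^j\le C_j$ for all $j$.
\end{prop}

\begin{proof}
Since $K(Z-1)\le N(L)$, we have $K(\E Z-1)\le\lambda\E L\le\rho K\,\E Z$. This gives the first claim.

Let $Q_k$ be the number of transactions left after block $k$, and let $k'$ be the first index $k'\ge k$ of a slack block. Wald's identity over cycles gives $\E T_{k'}\le\E k'$. The blocks strictly between $k$ and $k'$ are full, so
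\[
K(k'-k-1)\le Q_k+N(T_{k'})-N(T_k).
\]
Taking expectations yields $\E k'\le k+1+\E Q_k/K+\rho\,\E(T_{k'}-T_k)$. Therefore
\begin{equation}\label{eq:tk}
t_k=\E T_{k'}-\E(T_{k'}-T_k)\le k+1+\E Q_k/K .
\end{equation}

Put $x_k=t_k/k$, so that $x_k\le t_1\le1/(1-\rho)$. Divide the first $nk$ blocks into $n$ groups of $k$, and let $A_l=N(T_{lk})-N(T_{(l-1)k})$. Lindley's recursion gives
\[
Q_{nk}=\max_{0\le i\le nk}\big[N(T_{nk})-N(T_i)-(nk-i)K\big]\le kK+\max_{1\le l\le n+1}\sum_{j=l}^n(A_j-kK).
\]
Given the past, $A_j$ has mean at most $\rho x_kkK$. By \eqref{eq:kac}, its conditional second moment is at most $C(kK)^2$. We subtract the conditional means and apply Doob's inequality to the resulting martingale. This gives
\[
\E Q_{nk}\le nkK\big[(\rho x_k-1)^++C/\sqrt n\,\big].
\]
Let $\varepsilon=(1-\rho)/2$. By \eqref{eq:tk}, there is an $n$ depending only on $\rho$ such that
\[
x_{nk}\le\max\{1,\rho x_k\}+\varepsilon\qquad\text{for all }k .
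\]
If $\rho x_k>1$, the right hand side is at most $x_k-\varepsilon$. Otherwise it equals $1+\varepsilon$. The sequence $x_1,x_n,x_{n^2},\dots$ therefore falls to at most $1+\varepsilon$ within a number of steps bounded in terms of $\rho$. At that point $\lambda t_k/(kK)=\rho x_k\le(1+\rho)/2$. Lemma~\ref{lem:moments} now bounds the moments of $L$.
\end{proof}

We record two consequences for block rate one. Since $\E Z=\E L\le t_1\E Z$, we have $\E L\ge\E T\ge1$. In addition, H\"older's inequality gives
\begin{equation}\label{eq:X}
X:=\E[L^2;Z\ge2]\le C_\delta\,p^{1-\delta}\qquad\text{for every }\delta\in(0,1).
\end{equation}
We shall see that $X$ bounds the expected delay caused by full blocks.

\subsection{Operating Surplus}

The next lemma says that miners earn a surplus from fees that arrive while they are already at work.

\begin{lem}\label{lem:surplus}
If the queue is stable with block rate one, then
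\[
\Pi\ge\lambda\,\E_\pi\big[\varphi(V(M))\,B\,u(M+B);\ |M|<K\big].
\]
\end{lem}

\begin{proof}
Between blocks, $\Psi(V(M_t))$ is nonnegative and moves only by upward jumps. It is thus at least the sum of its jumps since the last block. A bid $b$ that arrives in a state with $|M|<K$ raises $V$ by $b$. By \eqref{eq:convex}, it raises $\Psi(V)$ by at least $b\,\varphi(V(M))$. This jump stays in the sum until the next block, which takes an expected time $u(M+b)$. We add these contributions over a cycle, divide by $\E L$, and use that Poisson arrivals see time averages.
\end{proof}

\section{Strategic Bidding}\label{sec:bidding}

A bid changes the behavior of miners, and so it can change all later block times. For the bidder herself, however, only one of these changes matters.

\begin{lem}\label{lem:tagged}
Suppose that a user arrives at time $t$ and bids $b$, and let $M$ denote the mempool process without her. She is confirmed at the first later point $(t',z)$ of $\mathcal P$ at which she ranks among the top $K$ of $M_{t'-}+b$ and $z\le\varphi(V(M_{t'-}+b))$. Her waiting time $\tau_b(t)$ is therefore nonincreasing in $b$, and it ends no later than the current cycle of $M$. If the queue is stable with block rate one, then
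\begin{equation}\label{eq:W}
\E_\pi u(M+b)\le W(b)\le W(0)\le\E_\pi u(M)+X\le C .
\end{equation}
\end{lem}

\begin{proof}
While she is outside the top $K$, she changes neither $V$ nor the contents of a block. While she is inside, $V$ is at least as large with her as without her. Any block of the system without her is then also a block of the system with her, and it confirms her. Hence the other transactions evolve as $M$ until she leaves. This proves the description of $\tau_b$. Both conditions in it are easier to meet with a larger $b$, and both hold at a slack block of $M$.

She must wait at least until the next block, which gives the first inequality in \eqref{eq:W}. In steady state, the expected time from the next block to the end of the current cycle is at most $\E[L^2;Z\ge2]/\E L\le X$. This gives the third inequality. The last one follows from Proposition~\ref{prop:uniform}.
\end{proof}

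A user thus has two reasons to pay. One is priority, which is worth at most $X$. The other is an earlier block. The next proposition shows that the second motive raises at most one unit of money per block from all users together.

\begin{prop}\label{prop:bids}
In every equilibrium, all bids are at most $C$, so that $R\le CK$. Moreover,
\begin{equation}\label{eq:freeride}
\lambda\,\E(B-X)^+\le1\qquad\text{and}\qquad \E W(B)\ge\frac12-\frac1\lambda .
\end{equation}
\end{prop}

\begin{proof}
Conditioning on the first event gives $(\lambda+\varphi(V(M)))u(M)=1+\lambda\E u(M+B)$. Hence, for every state $M$,
\begin{equation}\label{eq:firststep}
\lambda\,\E\big[u(M)-u(M+B)\big]=1-\varphi(V(M))\,u(M)\le1 .
\end{equation}
An equilibrium bid $b$ is at least as good as the bid zero, and $c\le1$. Thus $b\le W(0)-W(b)\le C$. By \eqref{eq:W}, we also have $b-X\le\E_\pi[u(M)-u(M+b)]$. The right hand side is nonnegative by Lemma~\ref{lem:mono}, so it bounds $(b-X)^+$. Averaging over $b$ and using \eqref{eq:firststep} gives the first inequality in \eqref{eq:freeride}.

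For the second, the inequality $x^2\ge2x-1$ gives
\[
\E_\pi u(M)=\frac{\E\sum_{i\le Z}(T_i-T_{i-1})^2}{2\E L}\ge\frac{2\E L-\E Z}{2\E L}=\frac12 .
\]
By \eqref{eq:W} and \eqref{eq:firststep}, $\E W(B)\ge\E_\pi u(M)-1/\lambda$.
\end{proof}

In the other direction, a bound on the speed of mining forces some blocks to be late, and users must then pay for priority.

\begin{prop}\label{prop:lower}
If an equilibrium has $\varphi\le\nu$ everywhere, then $1+R\ge Ke^{-(1+\delta)a\nu}/C_\delta$ for every $\delta>0$.
\end{prop}

\begin{proof}
Choose $\varepsilon\in(0,1/4]$ with $2\varepsilon+2\varepsilon/\rho\le\delta a$. By enlarging $C_\delta$, we may assume that $K$ is large in terms of $\varepsilon$ and $\rho$. Put $\eta=(1-\rho)/4$, and let $b^*$ be the smallest multiple of $h$ above $\E B/\eta$. Then $\bbP(B\ge b^*)\le\eta$ and $\lambda b^*\le R/\eta+1$. No user gains by switching to $b^*$, so
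\begin{equation}\label{eq:saving}
\lambda\,\E\big[W(B)-W(b^*);\ B<b^*\big]\le\lambda b^*/\cl\le C(1+R).
\end{equation}
For each user in a cycle who bids below $b^*$, consider the time she would save if she alone switched to $b^*$. These savings are nonnegative by Lemma~\ref{lem:tagged}. The left hand side of \eqref{eq:saving} is their expected sum divided by $\E L$.

Let $t^*=(1+2\varepsilon)/\rho$, and consider the following events.
\begin{enumerate}
\item[(i)] $T>1-\varepsilon$.
\item[(ii)] By time $t^*$ at least $(1+\varepsilon)K$ bids arrive, and at most $K/2$ of them are $b^*$ or higher.
\item[(iii)] $\mathcal P$ has no point with mark at most $\nu$ during $(1-\varepsilon,t^*]$.
\item[(iv)] Fewer than $K/2$ bids of $b^*$ or higher arrive during $(t^*,T]$.
\end{enumerate}
Since $1\le\E T\le1-\varepsilon+(\E T^2\,\bbP(T>1-\varepsilon))^{1/2}$, event (i) has probability at least $\varepsilon^2/C$. The two Poisson counts in (ii) have means $(1+2\varepsilon)K$ and at most $3K/8$. Hence (ii) fails with probability at most $C_\varepsilon/K$. Event (iii) is independent of the first two and has probability $e^{-\nu(a+\varepsilon+2\varepsilon/\rho)}$. Together, (i) and (iii) imply $T>t^*$. Given the history up to $t^*$, the count in (iv) then has mean at most $\eta\lambda t_1\le K/4$. So (iv) has conditional probability at least $1/2$.

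When all four events occur, the first block leaves at least $\varepsilon K$ users behind. Fewer than $K$ of the bids present at that block are $b^*$ or higher. Each user left behind therefore bid below $b^*$, and she would have been confirmed by time $T$ had she bid $b^*$. Instead she waits beyond $T$ at least until the next point with mark at most $\nu$, which takes an expected time $1/\nu$. The left hand side of \eqref{eq:saving} is thus at least
\[
\frac{\varepsilon^3K}{C\nu}\,e^{-\nu(a+\varepsilon+2\varepsilon/\rho)} .
\]
The claim follows from $1/\nu\ge\varepsilon e^{-\varepsilon\nu}$ and the choice of $\varepsilon$.
\end{proof}

\section{Equilibrium Analysis}\label{sec:equilibrium}

\subsection{Fee Revenue and Operating Surplus}

We now combine the incentives of users and miners. A small surplus forces blocks to be regular. It also forces mining to be fast as soon as pending fees exceed their average per block, and fast mining removes the value of priority.

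\begin{prop}\label{prop:regular}
Consider any sequence of equilibria with the same load $\rho$ along which $R\to\infty$ and $w:=\Pi/R\to0$. Then $q\to1$. Moreover, for each fixed $0<\delta<\min\{1,a/3\}$, the rate $y_\delta=\varphi((1+\delta)R)$ satisfies
\begin{equation}\label{eq:regular}
\liminf\, w\,y_\delta\ge1,\qquad \liminf\frac{\log(K/R)}{y_\delta}\ge(1-\delta)(a-2\delta).
\end{equation}
\end{prop}

\begin{proof}
By Proposition~\ref{prop:bids}, we have $K\to\infty$ and ${\rm Var}\,S(t)=\lambda t\,\E B^2\le CtR$. Hence $N(t)/K\to\rho t$ and $S(t)/R\to t$ in probability for each fixed $t$.

\emph{Step 1: blocks become periodic.} A block carries fees $R$ on average. By Markov's inequality, the fraction of blocks with fees at most $(1+\delta)R$ is at least $\delta/2$. This fraction is at most $y_\delta$, so $y_\delta\ge\delta/2$. By \eqref{eq:convex}, $\Psi(v)\ge\delta^2R/2$ whenever $v\ge(1+2\delta)R$. Therefore
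\[
\bbP_\pi\big(V\ge(1+2\delta)R\big)\le2w/\delta^2\to0 .
\]
Let $t=1+3\delta$, which is less than $1/\rho$. The event $\mathcal E=\{N(t)<K,\ S(t)\ge(1+2\delta)R\}$ has probability tending to one. On $\mathcal E$, we have $V\ge(1+2\delta)R$ throughout $[t,T)$. Hence
\[
\E\big[(T-t)^+;\mathcal E\big]\le\E L\cdot\bbP_\pi\big(V\ge(1+2\delta)R\big)\to0 .
\]
Also $\E[T;\mathcal E^c]\to0$, because $\E T^2\le C$. Since $\delta$ can be arbitrarily small, $\E(T-1)^+\to0$. Together with $\E T\ge1$, this gives $T\to1$ in $L^1$.

As $N$ and $S$ are nondecreasing, it follows that $N(T)/K\to\rho$ and $S(T)/R\to1$ in probability. In particular $p\to0$, and $1/q=\E L\le\E T+\E[L;Z\ge2]\to1$.

\emph{Step 2: mining is fast above the average fee level.} Let $y\ge y_\delta$ be any sequence tending to infinity. Let $\xi$ be the time of the first point of $\mathcal P$ with mark at most $y$. It is exponential with rate $y$ and independent of the arrivals. If $V(M)\le(1+\delta/2)R$ and $S(\xi)\le\delta R/2$, then the process started from $M$ produces no block before $\xi$. For such $M$,
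\[
u(M)\ge\E\big[\xi;\ S(\xi)\le\delta R/2\big]\ge\frac1y-\frac{2\,\E[\xi S(\xi)]}{\delta R}=\frac1y-\frac4{\delta y^2}.
\]
By Step 1, the fraction of blocks that are slack and carry fees at most $(1+\delta/4)R$ tends to one. All bids are eventually below $\delta R/4$. Lemma~\ref{lem:surplus} therefore gives $\Pi\ge(1-o(1))R/y$, that is, $wy\ge1-o(1)$. In particular $w>0$ eventually. The choice $y=\max\{y_\delta,w^{-1/2}\}$ now proves the first inequality in \eqref{eq:regular}. It also follows that $y_\delta\to\infty$.

\emph{Step 3: full blocks are rare.} By \eqref{eq:freeride} and \eqref{eq:X},
\begin{equation}\label{eq:Rp}
R-1\le\lambda\,\E\min\{B,X\}\le\lambda X\le C_\delta Kp^{1-\delta}.
\end{equation}
So $X$ and $p$ are eventually positive. Let $n=\lceil(1+2\delta)\lambda\rceil$, which is eventually less than $K$. Truncate the first $n$ bids at $X$. By \eqref{eq:Rp}, their sum has mean at least $(1+2\delta)(R-1)$, which eventually exceeds $(1+3\delta/2)R$. We apply Chernoff's bound for independent variables in $[0,X]$. It shows that the first $n$ bids total less than $(1+\delta)R$ with probability at most $\exp\{-\delta^2R/(50X)\}$. Since $X\le C\sqrt p$ and $p\to0$, this is eventually at most $p/2$.

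If the first $n$ bids total at least $(1+\delta)R$, then the block rate is at least $y_\delta$ from the $n$-th arrival until the first block. For that block to be full, $K-n$ further arrivals must come before the next point with mark at most $y_\delta$. Therefore
\[
p\le\frac p2+\Big(1+\frac{y_\delta}{\lambda}\Big)^{-(K-n)} .
\]
Combining this with \eqref{eq:Rp}, we obtain
\[
(1-\delta)(K-n)\log(1+y_\delta/\lambda)\le\log(K/R)+C_\delta .
\]
Here $(K-n)/\lambda\to a-2\delta>0$ and the right hand side is $o(K)$, so $y_\delta/\lambda\to0$. The left hand side is thus asymptotic to $(1-\delta)(a-2\delta)y_\delta$. This proves the second inequality in \eqref{eq:regular}.
\end{proof}

\begin{thm}\label{thm:general}
Fix $\rho\in(0,1)$ and $\delta>0$. For every block size, supply curve and subsidy, every stationary equilibrium satisfies
\[
R\le C_\delta(1+\Pi)\qquad\text{or}\qquad R\le\frac{1+\delta}{a}\,\Pi\log\frac KR .
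\]
In particular, $R\le C\big(1+\Pi\log(e+K/\Pi)\big)$, where the second term is read as zero if $\Pi=0$.
\end{thm}

\begin{proof}
If no constant $C_\delta$ works, there is a sequence of equilibria with $R\to\infty$, $w\to0$ and $w\log(K/R)<a/(1+\delta)$. Multiply the two inequalities in \eqref{eq:regular}, and let the parameter of Proposition~\ref{prop:regular} tend to zero. This gives $\liminf w\log(K/R)\ge a$, a contradiction. For the last claim, either $R\le\Pi$ or $\log(K/R)\le\log(K/\Pi)$.
\end{proof}

The proof of Theorem~\ref{thm:entry} will show that the coefficient $1/a$ cannot be improved.

\subsection{Identical Rigs}\label{sec:rigs}

From now on the industry has installed hash power $H_0>0$, with a common operating cost $\kappa>0$ per hash. Define
\[
\nu=H_0/D,\qquad\theta=\kappa D-s .
\]
Then $\varphi(v)=\nu$ for $v>\theta$, and $\varphi(v)=0$ for $v<\theta$. The mining gap is the time that pending fees take to reach $\theta$. Since the block rate is one, $\nu\ge1$ is the ratio of installed to average active hash power. If $\theta<0$, the rigs never rest and $\nu=1$. Finally, $\Psi(v)=\varphi(v)(v-\theta)$, so that
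\begin{equation}\label{eq:Pi}
\Pi=R-\theta .
\end{equation}

\begin{lem}\label{lem:rigs}
There are constants $\nu_0\ge2$ and $K_0$, depending only on $\rho$ and $\cl$, such that every equilibrium with identical rigs has the following properties.
\begin{enumerate}
\item[(a)] $\Pi\ge qR/\nu$. If $\nu>1$, then $\Pi\le R/\nu+C$.
\item[(b)] If $K\ge K_0$, then $R\ge\cl/8$. If in addition $\nu\ge\nu_0$, then $\theta\ge\cl/8$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The lower bound is Lemma~\ref{lem:surplus} with $u\ge1/\nu$. Now let $\nu>1$, so that $\theta\ge0$. Call a transaction early if $V\le\theta$ just before it arrives. The early transactions of a block number at most $K$, and all of them were pending just after the last one arrived. Their bids therefore total at most $\theta+C$. The other transactions bring fees at rate $R\,\bbP_\pi(V>\theta)\le R/\nu$. Thus $R\le\theta+C+R/\nu$, and \eqref{eq:Pi} gives the upper bound.

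(b) Suppose that $\nu\ge\nu_0$, and let $b$ be the smallest multiple of $h$ above $\theta$. While a user who bids $b$ is waiting, blocks arrive at rate $\nu$. The expected number of blocks up to and including hers is thus $\nu W(b)$. All but the last are filled with other transactions, so
\[
K\big(\nu W(b)-1\big)\le\E_\pi|M|+\lambda W(b).
\]
By Little's law and \eqref{eq:W}, $\E_\pi|M|\le CK$. Hence $W(b)\le C/(\nu-1)\le1/8$ if $\nu_0$ is large enough. If $\lambda\ge8$, then by \eqref{eq:freeride} some equilibrium bid has an expected wait of at least $3/8$. A user who makes that bid does not prefer $b$, so $b\ge\cl/4$. For $K\ge8/\cl$ we conclude that $R\ge\theta\ge b-h\ge\cl/8$.

If instead $\nu<\nu_0$, Proposition~\ref{prop:lower} gives $R\ge1$ once $K_0$ is large enough.
\end{proof}

\begin{thm}\label{thm:identical}
Let $K\ge K_0$ and $\delta\in(0,1)$. For every subsidy, every stationary equilibrium with identical rigs satisfies
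\[
\frac1{C_\delta}\Big(1+Ke^{-(1+\delta)a\nu}\Big)\le R\le C_\delta\Big(1+Ke^{-(1-\delta)a\nu}\Big).
\]
\end{thm}

\begin{proof}
The lower bound follows from Proposition~\ref{prop:lower} and $R\ge\cl/8$. If the upper bound fails, there is a sequence of equilibria with $R/(1+Ke^{-(1-\delta)a\nu})\to\infty$. Then $R\to\infty$, and $R\le CK$ forces $\nu\to\infty$. By Lemma~\ref{lem:rigs}(a), $\Pi/R\to0$, so Proposition~\ref{prop:regular} applies. Since $\theta\le R$, we have $\varphi((1+\varepsilon)R)=\nu$ for every $\varepsilon>0$. Taking $\varepsilon$ small in \eqref{eq:regular} gives $R\le Ke^{-(1-\delta)a\nu}$ eventually, a contradiction.
\end{proof}

For a fixed fleet, the feedback suggested by \citet{seo2026} can now be quantified. Lower fees require a lower difficulty. A lower difficulty raises $\nu$, and a higher $\nu$ lowers fees again. Note that $\kappa H_0$ is the cost of running the whole fleet for one target block time.

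\begin{cor}\label{cor:fleet}
Let $K\ge K_0$, and let the fleet $H_0$ be fixed. There is a constant $C$ with the following properties. If $s>\kappa H_0$, every equilibrium has $R\ge K/C$. If $s=0$ and $\kappa H_0\ge CK$, every equilibrium has $R\le C$.
\end{cor}

\begin{proof}
We have $\theta=\kappa H_0/\nu-s$. If $s>\kappa H_0$, then $\theta<0$ and $\nu=1$, and the lower bound of Theorem~\ref{thm:identical} applies. If $s=0$, then $\nu=\kappa H_0/\theta\ge\kappa H_0/R$. Let $C'$ be the constant of Theorem~\ref{thm:identical} for $\delta=1/2$. Since $e^{-x}\le1/x$,
\[
R\le C'+\frac{2C'K}{a\nu}\le C'+\frac{2C'K}{a\kappa H_0}\,R .
\]
When $\kappa H_0\ge4C'K/a$, this gives $R\le2C'$.
\end{proof}

\subsection{Free Entry and the Block Subsidy}

In the long run the fleet adjusts. Suppose that a unit of installed hash power costs $\gamma\kappa$ per unit time whether or not it runs, where $\gamma>0$. A \emph{free entry equilibrium} is a fleet $H_0>0$ together with a stationary equilibrium in which the operating surplus just covers this capital cost:
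\begin{equation}\label{eq:entry}
\Pi=\gamma\kappa H_0=\gamma\nu(\theta+s).
\end{equation}

Entry limits idle capacity. Let $K\ge K_0$ and $\nu\ge\nu_0$. Lemma~\ref{lem:rigs}(a) and \eqref{eq:Pi} give $\Pi\le(\theta+\Pi)/2+C$, that is, $\Pi\le\theta+2C$. Since $\theta\ge\cl/8$, the quantity $\gamma\nu\le\Pi/\theta$ is bounded by a constant. Every free entry equilibrium with $K\ge K_0$ therefore has
\begin{equation}\label{eq:nubound}
\nu\le\max\{\nu_0,\,C/\gamma\}.
\end{equation}

\begin{thm}\label{thm:entry}
Fix $\rho$ and $\cl$, and let $K\ge K_0$.
\begin{enumerate}
\item[(a)] If $s=0$, then for every $\gamma>0$ and $\delta\in(0,1)$, every free entry equilibrium satisfies
\[
\cl/8\le R\le C_\delta\Big(1+Ke^{-(1-\delta)a/\sqrt\gamma}\Big).
\]
\item[(b)] There is a constant $C_*$, depending only on $\rho$ and $\cl$, with the following property. Along every sequence of free entry equilibria with $\gamma\to0$, $K\ge e^{C_*/\gamma}$ and $s/K$ bounded, we have $R/K\to0$ and
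\begin{equation}\label{eq:law}
\frac{R}{R+s}\sim\frac{\gamma}{a^2}\log^2\frac KR .
\end{equation}
In particular, $\log(K/R)\sim a/\sqrt\gamma$ if $s=0$, and $R\sim s\gamma a^{-2}\log^2(1/\gamma)$ if $s/K$ is bounded away from zero.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The lower bound is Lemma~\ref{lem:rigs}(b). By Lemma~\ref{lem:rigs}(a) and \eqref{eq:entry}, $qR/\nu\le\Pi=\gamma\nu\theta\le\gamma\nu R$. Hence $\gamma\nu^2\ge q\ge1-\rho$.

Suppose that $R/(1+Ke^{-(1-\delta)a/\sqrt\gamma})\to\infty$ along a sequence. Then $R\to\infty$, and $R\le CK$ forces $\gamma\to0$. So $\nu\to\infty$ and $\Pi/R\to0$. Proposition~\ref{prop:regular} gives $q\to1$, and hence $\nu\ge(1-o(1))/\sqrt\gamma$. This contradicts Theorem~\ref{thm:identical} with $\delta/2$ in place of $\delta$.

(b) By \eqref{eq:nubound} and the lower bound in Theorem~\ref{thm:identical}, we can choose $C_*$ so that eventually $R\ge e^{1/\gamma}/C$. Then $R\to\infty$ and $\nu/R\to0$.

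We claim that $\nu\to\infty$. If $\nu$ were bounded along a subsequence, then $K/R$ would be bounded by Theorem~\ref{thm:identical}, and so would $s/R$. Since $\gamma\to0$, this contradicts
\[
(1-\rho)R/\nu\le\Pi\le\gamma\nu(R+s).
\]
Lemma~\ref{lem:rigs}(a) now gives $\Pi/R\le(1+o(1))/\nu\to0$. By Proposition~\ref{prop:regular}, $q\to1$, and therefore $\Pi\sim R/\nu$. Condition \eqref{eq:entry} reads $\Pi=\gamma\nu(R+s-\Pi)$, so
\[
\frac{R}{R+s}\sim\gamma\nu^2 .
\]
Since $R\to\infty$ and $\nu\to\infty$, Theorem~\ref{thm:identical} gives $\log(K/R)\sim a\nu$. This proves $R/K\to0$ and \eqref{eq:law}.

The case $s=0$ is immediate. If $s/K$ is bounded away from zero, then $R+s\sim s$. Taking logarithms in \eqref{eq:law} gives $\log(K/R)\sim\log(1/\gamma)$, and substituting this back gives the last claim.
\end{proof}

By part (a), when there is no subsidy and $\gamma\le(a/(2\log K))^2$, all users together pay about as much per block as one block time of delay costs a single user. With Poisson blocks, the same users would pay an amount of order $K$. Along the sequences in part (b) we have $R\sim a^{-1}\Pi\log(K/R)$. The next theorem shows that such sequences exist, so the coefficient in Theorem~\ref{thm:general} is sharp.

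\subsection{Existence of Equilibrium}

\begin{thm}\label{thm:exist}
Suppose that rigs are identical, and that $s>0$ or $K\ge K_0$. Then a stationary equilibrium exists for every fixed fleet $H_0>0$, and a free entry equilibrium exists for every $\gamma>0$.
\end{thm}

\begin{proof}
Assume first that $s>0$. We restrict bids for now to $[0,\bar b]$, where $\bar b$ is the constant at the end of \eqref{eq:W}. For a fixed fleet and for free entry, the threshold $\theta$ must equal, respectively,
\[
\Theta(G,\nu)=\frac{\kappa H_0}{\nu}-s\qquad\text{or}\qquad\Theta(G,\nu)=\frac{\lambda\E B-\gamma\nu s}{1+\gamma\nu}.
\]
Choose $\bar\nu>1$ so that $\Theta(G,\bar\nu)<0$ for all $G$. Let $\mathcal X$ be the set of triples $(G,\nu,\alpha)$ in which $\nu\in[1,\bar\nu]$ and $\alpha$ is a nondecreasing map from the finitely many possible values of $V$ to $[0,1]$. This set is compact and convex. Each triple defines a queue with $\varphi=\nu\alpha$. Let $\mathcal O\subseteq\mathcal X$ be the set on which $\lambda t_k<kK$ for some $k$. Let $\mathcal S$ be the set on which the queue is stable with block rate at least one.

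\emph{Continuity.} Suppose that $x_n\to x$ in $\mathcal X$. Use the same arrival times and the same $\mathcal P$ for all these queues, and couple the bids maximally. On a fixed time interval, with probability tending to one, the bids agree and no mark lies between $\varphi_n(v)$ and $\varphi(v)$ for any $v$. The paths and the confirmation times of Lemma~\ref{lem:tagged} then agree on that interval. In particular, $t_k$ is lower semicontinuous.

If $t_k(x)<\infty$, then $\bbP(T_k\le3t_k(x))>1/2$ in a neighborhood of $x$. By Lemma~\ref{lem:mono}, the same holds from every initial state, so $T_k$ has a uniformly geometric tail there. Thus $t_k$ is continuous at $x$, and $\mathcal O$ is open. By Lemma~\ref{lem:moments}, all moments of $L$ and $Z$ are locally bounded on $\mathcal O$. Since $\tau_b(t)\le L-t$ for $t<L$, the block rate $\E Z/\E L$ and the waiting times
\[
W(b)=\frac{1}{\E L}\,\E\int_0^L\tau_b(t)\,\rd t
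\]
are continuous on $\mathcal O$. By Proposition~\ref{prop:uniform}, $\mathcal S$ lies in $\bigcup_{k\le k(\rho)}\{\lambda t_k\le\frac{1+\rho}2kK\}$. This union is closed and contained in $\mathcal O$, so $\mathcal S$ is closed.

\emph{Fixed point.} Map $(G,\nu,\alpha)$ to the set of triples $(G',\nu',\alpha')\in\mathcal X$ that satisfy the following conditions.
\begin{enumerate}
\item On $\mathcal O$, the distribution $G'$ results from best responses to $W$ among the allowed bids. Outside $\mathcal O$, it is arbitrary.
\item Outside $\mathcal S$, $\nu'=\bar\nu$. On $\mathcal S$, $\nu'=1$ if the block rate exceeds one, and $\nu'$ is arbitrary if it equals one.
\item $\alpha'(v)=1$ for $v>\Theta(G,\nu)$, and $\alpha'(v)=0$ for $v<\Theta(G,\nu)$.
\end{enumerate}
The values are nonempty and convex. The graph is closed by the preceding step. For condition 1, this uses that a weak limit of joint laws of cost and optimal bid is again concentrated on optimal pairs. Kakutani's theorem now gives a fixed point.

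If the fixed point were outside $\mathcal S$, we would have $\nu=\bar\nu$ and $\alpha\equiv1$. Blocks would be Poisson with rate $\bar\nu>1$, which would put the point in $\mathcal S$. If its block rate exceeded one, we would have $\nu=1$, which is also impossible. So the queue is stable with block rate one. Set $D=(\Theta+s)/\kappa$, which is positive, and under free entry set $H_0=\nu D$. Extend $\varphi$ to all values of $V$ by the threshold rule. Then \eqref{eq:supply} holds, and under free entry so does \eqref{eq:entry}. Finally, $W(0)\le\bar b$ by \eqref{eq:W}, so every bid above $\bar b$ is worse than zero. We have found an equilibrium.

\emph{No subsidy.} Let $K\ge K_0$, and take the equilibria just constructed for subsidies $s_n\downarrow0$. Under free entry, $\nu_n$ is bounded by \eqref{eq:nubound}. For a fixed fleet, Lemma~\ref{lem:rigs}(b) gives $\nu_n\le\max\{\nu_0,8\kappa H_0/\cl\}$. Hence a subsequence of the triples converges. By the continuity step, the limit has block rate one and satisfies conditions 1 and 3 with $s=0$. Its difficulty $\Theta/\kappa$ is positive, because $\nu$ is finite and $R\ge\cl/8$. The limit is therefore an equilibrium.
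\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have analyzed a blockchain queue in which bids, mining activity and difficulty are determined together. With spare capacity, congestion fees depend on the randomness of block times, and miners who can pause remove that randomness. For any competitive supply curve, fee revenue is bounded in terms of the operating surplus of miners and the delay cost of one user. For identical rigs, it falls exponentially with idle capacity, at the rate $(1-\rho)/\rho$, until it reaches the level of one user's delay cost. In the regimes of Corollary~\ref{cor:fleet} and Theorem~\ref{thm:entry}(b), fees fall together with the subsidy. Fees observed under a large subsidy can then greatly overstate what the same users would pay without one.

The results have several limits. The load is fixed below one, and our constants are not optimized and grow quickly as it approaches one. The theorems thus give orders of magnitude and exponents, and they are not a numerical forecast for Bitcoin at the load of about $0.97$ estimated by \citet{seo2026}. Users neither observe the mempool, revise their bids nor leave. Miners are negligible in size, pause at no cost and do not fork. We also treat the difficulty only at its steady state, and we do not claim that equilibria are unique or that the adjustment process converges to one. The assumption on information seems the most important to relax, since users who see one another's bids might sustain payments that uninformed users cannot.

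\end{document}
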